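# On the Number of Vertices of the Asymmetric Subtour Elimination Polytope: Orbits, Denominators and Typical Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many vertices the polytope $P^n_{ASEP}$ of the Asymmetric Subtour Elimination Problem (ASEP) has, and what most of them look like. Up to factors exponential in $n$, there are $(n!)^3$ vertices, they form $(n!)^2$ orbits under relabeling of the nodes, and a single tour has $(n!)^2$ neighbors. In the same sense, the symmetric subtour polytope has $(n!)^2$ vertices. The half-integer vertices of $P^n_{ASEP}$ form $(c+o(1))(n-1)!$ orbits for an explicit constant $c\approx0.2215$, and the vertices with denominator at most $q$ form $(nq)^n n^{o(n)}$ orbits for $2\le q\le n$. Finally, almost every vertex has $(3-o(1))n$ fractional entries, and yet lies within $\ell_1$-distance $O(n/\log n)$ of a tour.

## 1 Introduction

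For a fixed number of nodes, the integrality gap of the subtour relaxation can be computed by solving one linear program for each isomorphism class, or *orbit*, of vertices [1, 9]. The reach of this method depends on the number of orbits, and the reach of its heuristic variants depends on which orbits they visit. The literature gives the following picture.

- In the asymmetric case there are $2,5,90,3748$ orbits for $n=4,5,6,7$ [9, 15]. Vercesi, Barta, Gambardella, Gualandi and Mastrolilli [15] tabulate their entries, sizes, stabilizers and neighborhoods for the smallest $n$, and explore larger $n$ by pivoting. Sosso, Bernardelli and Gualandi [14] treat all half-integer vertices up to $n=12$.
- In the symmetric case, the lists of [1, 4] have been extended to $n=15$, and to $n=17$ for half-integer vertices [6].
- For general $n$, a vertex has at most $3n-4$ nonzero entries in the asymmetric case [10] and at most $2n-3$ in the symmetric case [5]. It is determined by its support and a laminar family. Counting these separately gives upper bounds of $(n!)^4$ and $(n!)^3$ vertices, up to exponential factors.

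To our knowledge, the true orders of growth have not been investigated. We determine them, and we ask whether the vertices in the tables of [15], with their small denominators, resemble a typical vertex for large $n$.

**The problem.** Let $V=\{1,\dots,n\}$ and let $A$ be the arc set of the complete digraph on $V$. Write $\delta(S)$ for the set of arcs leaving $S$. We abbreviate $P^n_{ASEP}$ to
$$P^n=\{x\in\mathbb R^A_{\ge0} : x(\delta(v))=x(\delta(V\setminus v))=1\ \ \forall v\in V,\quad x(\delta(S))\ge1\ \ \forall\, \emptyset\ne S\subsetneq V\}.$$
The group $S_n$ acts on the vertices of $P^n$ by relabeling the nodes. The integer vertices are the *tours*. The *denominator* of a vertex is the least common denominator of its entries. A vertex is *half-integer* if its entries lie in $\{0,\frac12,1\}$, and *pure half-integer* if they lie in $\{0,\frac12\}$.

Throughout, $n$ is large, logarithms are binary, and $C$ is an absolute constant that may change from one occurrence to the next. We write $f\doteq g$ when $C^{-n}\le f/g\le C^n$. For instance, $n!\doteq n^n$.

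**Main contributions.** First, we show that $P^n$ has $\doteq(n!)^3$ vertices and $\doteq(n!)^2$ orbits, and that a tour has $\doteq(n!)^2$ neighbors (Theorem 9). The symmetric case follows (Corollary 10).

Second, we determine how the count grows with the denominator (Theorem 11), and we give an asymptotic formula for half-integer vertices (Theorem 15).

Third, we prove that almost all vertices are close to a tour, although they have nearly the largest possible number of fractional entries (Theorem 12).

Section 2 collects known facts. Section 3 proves the upper bounds, and Section 4 gives the constructions that match them. Section 5 describes a typical vertex. Section 6, which relies only on Section 2, treats half-integer vertices. Section 7 lists open questions.

## 2 Background material

Put $V'=V\setminus\{n\}$, and let $A(S)$ be the set of arcs with both ends in $S$. The degree equations imply
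$$x(\delta(S))=x(\delta(V\setminus S))=|S|-x(A(S)).$$
A set is *tight* if this number equals 1. The arcs crossing a tight set in either direction thus have total weight 2.

**Lemma 1** (uncrossing [7, 10]). *Let $x$ lie in the relative interior of a $d$-dimensional face of $P^n$. There is a laminar family $\mathcal L$ of tight subsets of $V'$, with sizes between $2$ and $n-2$, such that:*

1. *the face consists of the points of $P^n$ that vanish outside $\operatorname{supp}x$ and for which all members of $\mathcal L$ are tight;*
2. *restricted to $\operatorname{supp}x$, the equations of $\mathcal L$ are linearly independent modulo the degree equations.*

*In particular, $|\operatorname{supp}x|\le 2n-1+|\mathcal L|+d\le 3n-4+d$.*

We call $\mathcal L$ a *defining family* of $x$.

**Lemma 2** ([8, 11]). *The restriction of $x\in P^n$ to $A(V')$ is a convex combination of arc sets that form spanning trees of $V'$ when orientations are ignored. Every tight subset of $V'$ is connected in each of these trees.*

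We also use two standard contraction properties (compare [9, Chap. 3]).

**Lemma 3.** *(a) Contracting the arc $uv$ is an affine isomorphism from the face $x_{uv}=1$ of $P^{n+1}$ onto $P^n$, under which tours correspond to tours.*

*(b) Let $x\ge0$ satisfy the degree equations, and let $S_1,\dots,S_k$ be disjoint tight sets. If the cut constraints hold for all subsets of each $S_i$, and for all sets that split no $S_i$, then $x\in P^n$.*

*Proof.* For (a), any set separating $u$ from $v$ is crossed by $uv$, so its constraint is automatic. The remaining constraints are those of $P^n$.

For (b), let $U$ split $S_i$. If $U\cup S_i=V$, the complement of $U$ lies in $S_i$. Otherwise, submodularity gives
$$x(\delta(U))\ge x(\delta(U\cap S_i))+x(\delta(U\cup S_i))-1\ge x(\delta(U\cup S_i)),$$
and we use induction on the number of split sets. ∎

## 3 Encoding the orbits of $P^n$

A sparse support can admit about $n!$ laminar families of connected sets. To avoid this factor, we encode the laminar family together with a spanning tree that crosses it only $O(n)$ times.

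**Definition 1** (Frame). A *frame* of a vertex $x$ is a pair $(F,\mathcal L)$, where $\mathcal L$ is a defining family of $x$ and $F\subseteq\operatorname{supp}x$ is a spanning tree of $V'$ in which every member of $\mathcal L$ is connected.

**Lemma 4.** *There is a list of at most $2^{8n}$ pairs $(F,\mathcal L)$ such that every orbit contains a vertex with a frame in the list.*

*Proof.* Let $\mathcal L$ be a defining family of $x$. For an arc $a$, let $d(a)$ count the members of $\mathcal L$ that contain exactly one end of $a$. Then $\sum_a x_ad(a)=2|\mathcal L|$. By Lemma 2, some frame $(F,\mathcal L)$ satisfies $\sum_{a\in F}d(a)\le2|\mathcal L|$.

Root $F$ and relabel $V'$ in depth-first order. There are at most $4^n$ resulting trees, each with at most $2^n$ orientations.

For each node, list the members of $\mathcal L$ containing it, from largest to smallest. The list of a node $v$ arises from the list of its parent by deleting the last $\alpha_v$ sets and appending $\beta_v$ sets. An appended set is connected and misses the parent, so $v$ is its topmost node and it has not appeared earlier.

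Hence $\mathcal L$ is determined by $F$, the numbers $\alpha_v,\beta_v$, and the length of the list of the root. These are fewer than $2n$ nonnegative integers with sum at most $3|\mathcal L|\le3n$. There are at most $2^{5n}$ such sequences. ∎

The sets of $\mathcal L$, the set $V'$ and the singletons of $V'$ form a rooted tree under inclusion, which we denote by $T_{\mathcal L}$. Let $k_S$ be the number of children of $S$ in this tree.

**Lemma 5.** *The vertices of $P^n$ form at most $(Cn^2)^n$ orbits. For $q\ge1$, the vertices whose positive entries are all at least $1/q$ form at most $(Cnq)^n$ orbits.*

*Proof.* Fix a frame in the list. By Lemma 1, it suffices to count supports. At most $2n-2$ support arcs lie outside $F$, and $\sum_{i\le2n}\binom{n^2}{i}\le(Cn^2)^n$. This proves the first claim.

For the second claim, let $S\in\mathcal L$. The arcs joining different children of $S$ have total weight $k_S-1$, and exactly $k_S-1$ of them belong to $F$. Suppose the support contained no others. Then each would have weight 1 and would be the only support arc leaving its tail. The equation of $S$ would follow from the degree equations and those of its children, contrary to Lemma 1. So we can choose a support arc $a_S\notin F$ joining different children of $S$.

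We describe the support in three steps:

1. Give the number of support arcs at each node. There are at most $C^n$ choices.
2. Give the arcs that are neither in $F$ nor of the form $a_S$. There are at most $n+1$ of them, hence at most $(Cn)^n$ choices.
3. Give the arcs $a_S$ in order of increasing $|S|$.

In step 3, let $Q$ be a largest child of $S$ and put $r_S=|S\setminus Q|$. All support arcs inside $Q$ are already known. Thus a node of $Q$ whose degree is not yet exhausted is an end of a support arc crossing $Q$, and there are at most $2q$ such nodes. The number of choices for $a_S$ is therefore at most $r_S^2+4qr_S\le5qr_S^2$.

It remains to show that $\prod_S r_S\le3^n$. We prove by induction that the product over the members of $\mathcal L$ contained in $S$ is at most $3^{|S|-1}/|S|$. This holds for singletons. If the children of $S$ have sizes $s_1\ge\dots\ge s_k$, the induction step is the inequality
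$$r_S|S|\le k(k-1)s_1s_2\le3^{k-1}s_1\cdots s_k.$$
Multiplying over the maximal members of $\mathcal L$ finishes the proof. ∎

## 4 Generating vertices from layered flows

### 4.1 The basic construction

Like a pyramidal tour, our points run forward through an ordering of the nodes and then return.

**Definition 2** (Layering). A *layering* divides a linearly ordered node set into consecutive nonempty intervals $L_0=\{s\},L_1,\dots,L_h,L_{h+1}=\{r\}$. A *forward arc* goes from a layer to a later layer. The *backward arcs* are the arcs from each node to its predecessor, together with a *bypass* of each $L_j$, $1\le j\le h$. This bypass goes from the first node of $L_{j+1}$ to the last node of $L_{j-1}$.

A unit $s$–$r$ flow on the forward arcs is *uniform* if, for $1\le j\le h$, the same amount $t_j$ passes through every node of $L_j$. With the convention $t_0=t_{h+1}=0$, its *completion* assigns

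- weight $1-t_j$ to each backward arc inside $L_j$;
- weight $t_j$ to the bypass of $L_j$;
- weight $1-t_j-t_{j+1}$ to the arc from the first node of $L_{j+1}$ to the last node of $L_j$.

**Lemma 6.** *The completion of a uniform flow with all $t_j\le\frac13$ belongs to the ASEP polytope, and all its proper initial segments are tight. Conversely, let $x\ge0$ be supported on forward and backward arcs and satisfy the degree equations. If all proper initial segments are tight, then $x$ is the completion of a uniform flow.*

*Proof.* The backward weights form a unit $r$–$s$ flow that carries $1-t_j$ through each node of $L_j$. This gives the degree equations and the tightness of the initial segments.

A set containing exactly one of $s,r$ is left by one of the two flows. If a set contains neither, take one of its nodes, say in $L_j$. The forward paths through this node carry $t_j$ out of the set, and the backward paths through it carry out $1-t_j$. A set containing both $s$ and $r$ is handled by taking its complement.

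For the converse, tightness of the initial segments says that the forward weights form a unit flow. If it carries $\tau_v$ through an inner node $v$, the backward arcs entering $v$ have weight $1-\tau_v$, and so do those leaving $v$.

Let $v<w$ be consecutive nodes of one layer. Then $wv$ is the only backward arc leaving $w$ and the only one entering $v$, so $\tau_v=\tau_w$. The remaining backward weights are determined successively by the degree equations, starting at the first node of $L_1$ and at $s$. ∎

**Example 1.** Take the layers $\{1\},\{2,3,4\},\{5,6,7,8\},\{9\}$, with $t_1=\frac13$ and $t_2=\frac14$. Let the flow between the middle layers be
$$\frac1{12}\begin{pmatrix}3&1&0&0\\0&2&2&0\\0&0&1&3\end{pmatrix}.$$
The completion is a vertex of $P^9$ with $23=3\cdot9-4$ nonzero entries.

The next lemma converts a count of labeled examples into a count of orbits.

**Lemma 7.** *Let $\mathcal Y$ be a set of vertices of $P^n$ whose supports all contain the same $p$ disjoint directed paths covering $V$. Then $\mathcal Y$ meets at least $|\mathcal Y|/(n^p3^n)$ orbits, and these contain at least $n!\,|\mathcal Y|/(n^p3^n)$ vertices.*

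*Proof.* Fix a vertex $x$. A relabeling that sends $x$ into $\mathcal Y$ is determined by the preimages of the $p$ paths. These are specified by their first nodes and a choice of one out-neighbor of each node in $\operatorname{supp}x$. The average out-degree is below 3, so the product of the out-degrees is at most $3^n$. Thus at most $n^p3^n$ relabelings send $x$ into $\mathcal Y$, and both claims follow by double counting. ∎

### 4.2 The neighborhood of a tour and the total count

Between two layers we shall use transportation polytopes with constant margins, whose vertices were studied by Klee and Witzgall [13]. The northwest corner rule supplies enough vertices for our purpose.

**Lemma 8.** *A tour has at least $(n^2/C)^n$ neighbors in $P^n$ whose supports contain a common Hamiltonian path.*

*Proof.* Consider a layering whose inner layers have sizes $m_j\ge3$. Let $\Phi$ be the face in which all initial segments are tight and only the following arcs are allowed: the backward arcs, the forward arcs between consecutive layers, and the arc $sr$.

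By Lemma 6, $\Phi$ consists of the completions of the flows with $x_{sr}=1-\lambda$ and $t_j=\lambda/m_j$, where $0\le\lambda\le1$. Hence $\Phi$ is a pyramid. Its apex, $\lambda=0$, is a tour. Its base, $\lambda=1$, is the product of the transportation polytopes with margins $1/m_j$ and $1/m_{j+1}$. Every vertex of the base is adjacent to the apex, and its support contains the backward Hamiltonian path.

Suppose that two consecutive inner layers have sizes $m,m'$, with ratio at most 3 and $\gcd(m,m')\le2$. Cut $[0,1]$ into $m$ equal intervals and assign them bijectively to the first layer. Do the same with $m'$ intervals for the second layer. Between two nodes, send the length of the overlap of their intervals.

The support of this transportation plan is a forest with at most two components and maximum degree at most 4. In particular, the plan is a vertex. The two assignments can be recovered from the left-to-right order of the edges of the forest. In this order, all but at most two edges share an end with their predecessor. So one plan arises from at most $(m+m')^26^{m+m'}$ assignments, and there are at least $m!\,m'!/C^{m+m'}$ vertices.

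Now put $M_0=\lfloor(n-2)/3\rfloor$ and $M_{i+1}=\lfloor(M_i-1)/2\rfloor$, and let $M_k$ be the last term that is at least 3. Use inner layers of sizes
$$M_k,\dots,M_1,M_0,M_1,\dots,M_k.$$
Consecutive sizes satisfy the conditions above. Since $M_0/2^i-2\le M_i\le M_0/2^i$, the layering has $n'$ nodes with $n-O(\log n)\le n'\le n$. Moreover, $\sum_jm_j\log(n/m_j)=O(n)$. The base therefore has at least $C^{-n}\prod_j(m_j!)^2\ge(n^2/C)^n$ vertices. Lemma 3(a) transfers $\Phi$ from $P^{n'}$ to $P^n$. ∎

**Theorem 9.** *The polytope $P^n$ has $\doteq(n!)^3$ vertices, which form $\doteq(n!)^2$ orbits. Every tour has $\doteq(n!)^2$ neighbors.*

*Proof.* The lower bounds follow from Lemmas 7 and 8. The first two upper bounds follow from Lemma 5.

For the last one, apply Lemma 1 to the midpoint of an edge at a tour $z$. The members of the defining family are tight for $z$, so they are intervals of the path obtained from $z$ by deleting node $n$. A laminar family of intervals is determined by the numbers of intervals starting and ending at each position, which leaves $C^n$ choices. The support consists of $z$ and at most $2n-3$ other arcs, which leaves $(Cn^2)^n$ choices. These data determine the edge. ∎

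**Corollary 10.** *The subtour polytope of the symmetric TSP on $n$ nodes has $\doteq(n!)^2$ vertices, which form $\doteq n!$ orbits.*

*Proof.* Lemmas 1 and 2 hold for this polytope, with at most $2n-3$ support edges at a vertex [5, 7, 11]. The proof of Lemma 4 is unchanged. Now at most $n-1$ support edges lie outside $F$, so there are at most $(Cn)^n$ orbits.

For the lower bound, let $m=\lfloor n/2\rfloor$ and use the transformation of [12]. Replace each node $v$ by an edge $v^-v^+$ of weight 1, and give the edge $u^+v^-$ weight $x_{uv}$. Moving one end of a unit edge to the side of the other end never increases a cut, so this identifies $P^m$ with a face of the symmetric polytope on $2m$ nodes. If $n$ is odd, subdivide one fixed unit edge.

Lemma 8 gives $(m^2/C)^m\doteq n!$ vertices whose supports share a Hamiltonian path. The proof of Lemma 7 applies with $4^n$ in place of $3^n$. ∎

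### 4.3 Vertices with a bounded denominator

If the denominator is at most $q$, a tight set is crossed by at most $2q$ support arcs. We therefore use many small layerings and connect them to each other.

**Theorem 11.** *For $2\le q\le n$, the number $N(n,q)$ of orbits of vertices with denominator at most $q$ satisfies*
$$\Big(\frac{nq}{C\log^2n}\Big)^n\le N(n,q)\le(Cnq)^n.$$
*If $\log^2n\le q\le n/\log n$, then $N(n,q)\doteq(nq)^n$.*

*Proof.* The upper bound is Lemma 5. For $q<\log^2n$, the lower bound follows from Theorem 15 below. By monotonicity in $q$, it remains to prove $N(n,q)\ge(nq/C)^n$ for $\log^2n\le q\le n/\log n$.

Take the largest $h$ for which $\ell=2(2^{h+1}-1)$ is at most $q/3$, and put $\theta=1/(3\ell)$.

*Blocks.* A block is a layering whose inner layers have sizes
$$3,\ 2,\ 4,\ 8,\ \dots,\ 2^h,\ 2(h+1).$$
Call the first of them $\{v_1,v_2,v_3\}$ and the last $L_*$. The forward flow is defined as follows, where an *exit* is an arc whose head will be chosen later.

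- The node $s$ sends $\frac13$ to each $v_i$. Each of $v_1,v_2$ has one *heavy* exit of weight $\frac13$.
- The node $v_3$ is the root of a complete binary tree, whose level $i\ge1$ is the layer of size $2^i$ in the list. The assignment of children to parents is arbitrary.
- Every tree node emits two *light* arcs of weight $\theta$. For one fixed node on each level $0,\dots,h$, these arcs go to $L_*$, so that each node of $L_*$ receives one. All other light arcs are exits.
- Each node of $L_*$ has one light exit.

The flow $\tau_i$ through a tree node on level $i$ is given by
$$\tau_i=2\tau_{i+1}+2\theta,\qquad\tau_{h+1}=0, \tag{1}$$
and indeed $\tau_0=\ell\theta=\frac13$. If the exits are directed to $r$, we obtain a uniform flow. We give the backward arcs the weights of its completion.

*Assembly.* A *unit* consists of a block and an arc-reversed block that share their node $r$. The reversed exits are called *entrances*. A unit has $\ell+4h+11$ nodes. Take $R$ units indexed by $\mathbb Z_R$, where $R\ge6$ is the largest even number for which they have at most $n$ nodes in total.

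Join the exit at $v_1$ in unit $i$ to the entrance at $v_1$ in unit $i+1$. Join the exit at $v_2$ in unit $i$ to the entrance at $v_2$ in unit $i+2$.

Next, join the light exits of the even units to the light entrances of the odd units. Each side has $M=R(\ell/2-h-1)/2$ nodes with two such ends, and the two sides have equally many nodes with one. Form a path that starts and ends at nodes with one end and alternates through all $2M$ nodes with two ends. Match the remaining nodes directly. There are at least $(M!)^2$ ways to do this. Do the same from the odd units to the even units.

The resulting vector $x$ satisfies the degree equations, and its entries are multiples of $\theta$.

*Feasibility.* Each block with $r$ removed is a tight set, and its subsets satisfy the cut constraints by Lemma 6. Contracting these sets turns each unit into a path of two arcs of weight 1. By Lemma 3, it suffices to check unions of units. A single unit is tight, and so is its complement.

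Any other proper nonempty subset of $\mathbb Z_R$ is left by at least three heavy arcs. If it has three or more cyclic runs, use the arcs of step 1. If it has one run, use one arc of step 1 and two of step 2. If it has two runs, use two arcs of step 1 and one of step 2. The latter exists because a parity class has $R/2\ge3$ runs.

*Extremality.* Let $y$ belong to the smallest face containing $x$. In each block, contract the outside into $r$ and apply the converse part of Lemma 6. The flow of $y$ is uniform, so it carries $\frac13$ through each $v_i$ and a common amount $\theta'$ through each node of $L_*$.

The fixed nodes impose (1) with $\theta'$ in place of $\theta$, whence $\theta'=\theta$. Thus $y=x$ inside the blocks and on the heavy arcs. The light arcs between units form a forest, and their total weight at each node is now known. They are determined too, so $y=x$.

*Counting.* Each of the $2R$ binary trees can be chosen in
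$$\prod_{i=1}^h\frac{(2^i)!}{2^{2^{i-1}}}\ge(\ell/C)^{\ell/2}$$
ways. In our range of $q$, both $R\ell$ and $4M$ equal $n-O(n/\log n)$. We obtain at least $(\ell/C)^{R\ell}(M!)^4\ge(nq/C)^n$ vertices, which we extend to exactly $n$ nodes by Lemma 3(a). Each unit is covered by one fixed directed path. Lemma 7 applies with $p=R$, and $n^R\le C^n$. ∎

## 5 The structure of a typical vertex

The bounds in Theorem 9 agree up to a factor $C^n$. Hence any property that shortens the encoding by a large multiple of $n$ bits is rare.

**Theorem 12.** *There is a constant $K$ such that all but a fraction $2^{-n}$ of the vertices $x$ of $P^n$ have the following properties.*

1. *At least $3n-Kn/\log n$ entries of $x$ lie strictly between $0$ and $1$.*
2. *Some positive entry of $x$ is at most $K/n$.*
3. *Some tour $z$ satisfies $\|x-z\|_1\le Kn/\log n$.*

*The same holds with orbits in place of vertices.*

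*Proof.* By Theorem 9, it suffices to show that for each $\varepsilon>0$ there is a $K$ for which at most $(\varepsilon n^2)^n$ orbits violate a given property. For property 2 this is Lemma 5 with $q=n/K$.

For the other two, put $t=\lceil K_0n/\log n\rceil$ and fix a frame $(F,\mathcal L)$ in the list of Lemma 4. Call a set of $T_{\mathcal L}$ *wide* if it has at least three children. Call an arc of $A(V')$ *short* if the path of $T_{\mathcal L}$ between its ends has length at most $\frac12\log n$ and contains no wide set. There are at most $n^{3/2}$ short arcs.

We discard two kinds of supports. The number with fewer than $2n-t$ arcs outside $F$ is at most
$$\sum_{j<2n-t}\frac{n^{2j}}{j!}\le(2/n)^t(Cn^2)^n.$$
The number with at least $t$ short arcs outside $F$ is at most
$$\sum_{i\ge t,\ i+j\le2n}\frac{n^{3i/2}\,n^{2j}}{i!\,j!}\le n^{-t/2}\sum_{m\le2n}\frac{(2n^2)^m}{m!}\le n^{-t/2}(Cn^2)^n.$$
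For large $K_0$, summing over all frames discards at most $(\varepsilon n^2)^n$ orbits.

Let $x$ be a remaining vertex. Then $|\operatorname{supp}x|\ge3n-2-t$. If $x$ has $j$ entries equal to 1, contracting them and applying Lemma 1 gives $|\operatorname{supp}x|\le3n-4-2j$. Thus $j\le t/2$, which proves property 1.

Lemma 1 also gives
$$\sum_{S\in\mathcal L\cup\{V'\}}(k_S-2)=n-3-|\mathcal L|\le t,$$
so the wide sets have at most $3t$ children in total.

Route every arc of $A(V')$ along its path in $T_{\mathcal L}$. Each edge of this tree corresponds to a tight set, and hence carries weight at most 2. There are fewer than $2n$ edges. It follows that arcs with paths longer than $\frac12\log n$ have total weight at most $8n/\log n$. Arcs whose paths meet a wide set have total weight at most $6t$. The short arcs outside $F$ weigh at most $t$, and the arcs at node $n$ weigh 2.

The total weight outside $F$ is therefore $w=O(t)$, and $\sum_{a\in F}(1-x_a)=w-2$. All but at most $2w$ arcs of $F$ have weight above $\frac12$. By the degree equations, and since $F$ is a tree, these arcs form disjoint directed paths. Complete them to a tour $z$. Then
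$$\|x-z\|_1=2\sum_{a\in z}(1-x_a)\le2(3w+2)=O(n/\log n).$$
This proves property 3. ∎

## 6 Counting half-integer vertices

Let $\mathcal D_n$ be the set of digraphs on $V$, without loops or parallel arcs, in which all in-degrees and out-degrees equal 2. Every pure half-integer vertex is obtained by giving weight $\frac12$ to the arcs of some $D\in\mathcal D_n$.

We use the pairing model of Bollobás [2], which matches two outgoing and two incoming half-arcs per node uniformly at random. A $0/1$ matrix of order $n$ with all row and column sums 2 arises from exactly $4^n$ pairings. So the number of these matrices is at most
$$Z_n=(2n)!/4^n=\Theta\big((n!)^2/\sqrt n\big).$$

### 6.1 Tight sets and stabilizers

Part (b) of the next lemma is a directed, quantitative form of the asymmetry of random regular graphs [3].

**Lemma 13.** *(a) Only $O(Z_n/n)$ digraphs in $\mathcal D_n$ have a set $S$ with $3\le|S|\le n-3$ that is left by at most two arcs.*

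*(b) There are $O(Z_n/n)$ pairs $(D,g)$ in which $D\in\mathcal D_n$ and $g$ is a nontrivial automorphism of $D$.*

*Proof.* (a) We may assume $s=|S|\le n/2$. Some $2s-2$ outgoing half-arcs of $S$ must be matched onto $2s-2$ incoming half-arcs of $S$. Since $\binom{2n}{2s-2}\ge\binom ns\binom n{s-2}$, the probability of this for some $S$ is at most
$$\sum_{s=3}^{n/2}\binom ns\binom{2s}2^2\Big/\binom{2n}{2s-2}\le\sum_{s=3}^{n/2}4s^4\Big/\binom n{s-2}=O(1/n).$$

(b) Suppose that $g$ moves $\mu$ nodes, in $c$ nontrivial cycles. There are at most $(2n)^\mu/c!$ such permutations.

If a fixed node has a moved in-neighbor, its two in-neighbors form a transposition of $g$. The same holds for out-neighbors. Since $D$ is balanced, there are equally many fixed nodes of these two kinds, say $b$ of each, and $b\le2c\le\mu$. The digraph is determined by the following data.

- The out-neighbors of one node in each nontrivial cycle. Exactly $b$ of these $2c$ heads are fixed, so there are at most $4^c\mu^{2c}n^b$ choices.
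- The fixed in-neighbors of each transposition, with at most $3^cn^b$ choices.
- The arcs between fixed nodes, with at most $Z_{n-\mu-b}\le(e/n)^{2\mu+2b}Z_n$ choices.

We have $\mu^{2c}/c!\le e^\mu\mu^c\le e^\mu n^{\mu/2}$. Summing over $b$, $c$ and $\mu$ gives at most $Z_n\sum_{\mu\ge2}(C/\sqrt n)^\mu=O(Z_n/n)$ pairs. ∎

### 6.2 The asymptotic formula

Represent $D$ as a bipartite graph between tails and heads. This graph is a union of even cycles, say $j$ of them, which we call *alternating cycles*. Give the edges of each cycle alternating signs.

A perturbation supported on $D$ preserves the degree equations exactly when it equals $\pm\varepsilon_i$ on the $i$-th cycle, according to these signs. A directed 2-cycle of $D$ is a $\frac12$-loop in the sense of [15]. Keeping it tight imposes one equation $\pm\varepsilon_i\pm\varepsilon_{i'}=0$, where possibly $i=i'$. This is a special case of the extremality test of [14, Sec. 4].

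**Definition 3** (Rigid digraph). A digraph $D\in\mathcal D_n$ is *rigid* if its 2-cycles are node-disjoint and their equations force $\varepsilon_1=\dots=\varepsilon_j=0$.

Define numbers $U_k$ by the identity of formal power series
$$\sum_{k\ge0}U_ku^k=\Big(\sum_{k\ge0}\frac{(4k-1)!!}{2^k\,k!}u^k\Big)\Big(\sum_{k\ge0}\frac{(2k)!}{k!}u^k\Big)^{-1/2}=1+\frac12u+\frac{57}8u^2+\frac{2435}{16}u^3+\cdots, \tag{2}$$
and put
$$\kappa=e^{-4}\sum_{k\ge1}\frac{U_k}{(2k-1)!}\approx0.0815.$$

**Lemma 14.** *The number of rigid digraphs in $\mathcal D_n$ is $(\kappa+o(1))(n!)^2/n$.*

*Proof.* There are $(n!)^2/\prod_i(2n_i)$ bipartite graphs with an ordered list of cycles of lengths $2n_1,\dots,2n_j$, where $n_i\ge2$ and $\sum_i n_i=n$. Identify the two sides of such a graph by a uniformly random bijection. Let $p(n_1,\dots,n_j)$ be the probability that the result is loopless and rigid. The number we seek is
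$$(n!)^2\sum_{j\ge1}\frac1{2^jj!}\sum_{n_1+\dots+n_j=n}\frac{p(n_1,\dots,n_j)}{n_1\cdots n_j}. \tag{3}$$

*A uniform bound.* In a rigid digraph the equations have a nonzero minor of order $j$. Hence there are $j$ disjoint 2-cycles, the $i$-th of which has an arc on the $i$-th alternating cycle. Their edges can be chosen in at most $\prod_i(2n_i\cdot2n)$ ways. Each choice prescribes $2j$ values of the bijection, an event of probability at most $(e/n)^{2j}$. Therefore
$$p(n_1,\dots,n_j)\le(4e^2)^j\prod_i(n_i/n). \tag{4}$$

*The limit.* Fix $j$ and let $n_i/n\to s_i>0$. An edge becomes a loop with probability $1/n$. Two disjoint edges become a 2-cycle with probability $1/(n(n-1))$. Any fixed number of such events on disjoint edges has joint probability asymptotic to the product.

Overlapping events contribute $O(1/n)$ to each factorial moment. Indeed, if their union has $v$ nodes, it prescribes $v$ values of the bijection, while its edges form at most $v-1$ connected pieces of the bipartite graph.

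By the method of moments, the numbers of loops and of 2-cycles of each type converge to independent Poisson variables. The limit has the following description. There are no loops with probability $e^{-2}$. Independently, the number of equations is Poisson with mean 2, and each term of each equation is $+\varepsilon_i$ or $-\varepsilon_i$ with probability $s_i/2$ each, independently.

Let $\rho(s)$ be the probability that this system has only the zero solution. By (4), dominated convergence applies to both sums in (3). Thus (3) is asymptotic to $(n!)^2/n$ times
$$e^{-2}\sum_{j\ge1}\frac1{2^jj!}\int_{s_1+\dots+s_j=1}\frac{\rho(s)}{s_1\cdots s_j}\,ds_1\cdots ds_{j-1}. \tag{5}$$

*Evaluating the constant.* There are $k$ equations with probability $e^{-2}2^k/k!$. Assign their $2k$ terms to the variables, and let $\varepsilon_i$ occur $a_i$ times. Only assignments with all $a_i\ge1$ contribute, and
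$$\int\prod_is_i^{a_i-1}\,ds=\frac{\prod_i(a_i-1)!}{(2k-1)!}.$$
Dividing by $j!$ and weighting by $\prod_i(a_i-1)!$ turns the sum over assignments into a sum over permutations $\sigma$ of the $2k$ terms, whose cycles are the variables.

Regard the equations as edges between variables. Consider a connected component with $v$ variables and $m$ equations. It has a nonzero solution exactly when the $m-v+1$ equations outside a spanning tree have consistent signs, which has probability $2^{v-m-1}$. Distributing the factor $2^{k-j}$ among the components, we find that (5) equals
$$e^{-4}\sum_{k\ge1}\frac{1}{(2k-1)!}\cdot\frac1{k!}\sum_{\sigma\in S_{2k}}\ \prod_{\text{components}}\Big(2^{m-v}-\frac12\Big). \tag{6}$$

Apply the exponential formula to the labeled equations. With component weight 1, the sum over $\sigma$ is $(2k)!$. With component weight $2^{m-v}$, it is
$$2^k\sum_\sigma2^{-\mathrm{cycles}(\sigma)}=2^k\cdot\tfrac12\cdot\tfrac32\cdots\tfrac{4k-1}2=\frac{(4k-1)!!}{2^k}.$$
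The logarithm of the exponential generating function is linear in the component weight. So the weight $2^{m-v}-\frac12$ gives the series (2), and (6) equals $\kappa$. This also shows that $0\le U_k\le(4k-1)!!/(2^kk!)$, which bounds the tail of the series for $\kappa$. ∎

**Theorem 15.** *The pure half-integer vertices of $P^n$ form $(\kappa+o(1))(n-1)!$ orbits. All half-integer vertices together form $(e\kappa+o(1))(n-1)!$ orbits, where $e\kappa\approx0.2215$. In both cases the number of vertices is asymptotic to $n!$ times the number of orbits, so almost all of them have trivial stabilizer.*

*Proof.* Exclude the digraphs of Lemma 13(a). For every other $D\in\mathcal D_n$, the associated point is feasible, its 2-cycles are disjoint, and its only tight sets are singletons, 2-cycles and their complements. It is therefore a vertex exactly when $D$ is rigid.

Since $Z_n/n=o((n!)^2/n)$, Lemma 14 shows that the number of pure half-integer vertices is $H_n\sim\kappa\,n!\,(n-1)!$. The number $O_n$ of their orbits is the sum of their stabilizer orders divided by $n!$. By Lemma 13(b), $O_n\sim\kappa\,(n-1)!$.

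By Lemma 3(a), a fractional half-integer vertex with $j$ unit entries is specified by a partition of $V$ into $n-j$ directed paths and a pure half-integer vertex on these paths. The number of fractional half-integer vertices is thus
$$\sum_{j=0}^{n-4}\frac{n!}{(n-j)!}\binom{n-1}jH_{n-j}=n!\,(n-1)!\sum_{j=0}^{n-4}\frac1{j!}\cdot\frac{H_{n-j}}{(n-j)!\,(n-j-1)!}.$$
By dominated convergence, this is asymptotic to $e\kappa\,n!\,(n-1)!$. Dividing by $n!$ gives a lower bound on the number of orbits.

An orbit is determined by a representative of the contracted orbit and the lengths of the paths. The number of orbits, including that of the tours, is therefore at most
$$1+\sum_j\binom{n-1}jO_{n-j}\sim e\kappa\,(n-1)!.$$
This matches the lower bound. ∎

**Remark 1.** For $n=6$, the leading terms in Theorem 15 are about $9.8$ and $26.6$. The tables of [15] contain 11 pure half-integer orbits and 21 half-integer orbits in all.

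## 7 Conclusions

We have determined the number of vertices of both subtour polytopes up to exponential factors. Even if isomorphic copies are removed at no cost, an exhaustive gap computation must handle $\doteq(n!)^2$ cases in the asymmetric setting, against $\doteq n!$ in the symmetric one. Restricting to half-integer vertices brings the asymmetric count down to about $0.22\,(n-1)!$. These vertices are far from typical, since almost every vertex has denominator $\Omega(n)$ and carries all but $O(n/\log n)$ of its weight on a single tour.

Three questions remain open. Our arguments do not identify the exponential factors in Theorem 9. We do not know whether $N(n,q)\doteq(nq)^n$ holds over the whole range of $q$, in particular for slowly growing $q$. Finally, Theorem 12 does not determine the integrality gap of a typical vertex, because a cost vector may concentrate on the few places where the vertex differs substantially from a tour.

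## References

[1] G. Benoit, S. Boyd. Finding the exact integrality gap for small traveling salesman problems. *Math. Oper. Res.* 33 (2008), 921–931.

[2] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.* 1 (1980), 311–316.

[3] B. Bollobás. The asymptotic number of unlabelled regular graphs. *J. London Math. Soc.* 26 (1982), 201–206.

[4] S. Boyd, P. Elliott-Magwood. Structure of the extreme points of the subtour elimination polytope of the STSP. *RIMS Kôkyûroku Bessatsu* B23 (2010), 33–47.

[5] S. Boyd, W. R. Pulleyblank. Optimizing over the subtour polytope of the travelling salesman problem. *Math. Program.* 49 (1991), 163–187.

[6] W. Cook, S. Hougardy, M. Petrich. *Vertices of the Subtour Polytope*. Data set, bonndata, 2026. doi:10.60507/FK2/JK95PC.

[7] G. Cornuéjols, J. Fonlupt, D. Naddef. The traveling salesman problem on a graph and some related integer polyhedra. *Math. Program.* 33 (1985), 1–27.

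[8] J. Edmonds. Matroids and the greedy algorithm. *Math. Program.* 1 (1971), 127–136.

[9] P. Elliott-Magwood. *The integrality gap of the Asymmetric Travelling Salesman Problem*. PhD thesis, University of Ottawa, 2008.

[10] M. X. Goemans. Minimum bounded degree spanning trees. *Proc. FOCS* (2006), 273–282.

[11] M. Held, R. M. Karp. The traveling-salesman problem and minimum spanning trees. *Oper. Res.* 18 (1970), 1138–1162.

[12] R. Jonker, T. Volgenant. Transforming asymmetric into symmetric traveling salesman problems. *Oper. Res. Lett.* 2 (1983), 161–163.

[13] V. Klee, C. Witzgall. Facets and vertices of transportation polytopes. In *Mathematics of the Decision Sciences, Part 1*, AMS, 1968, 257–282.

[14] A. Sosso, A. M. Bernardelli, S. Gualandi. The cloven traveling salesman: cycle covers and the integrality gap of small ATSP instances. arXiv:2511.05045, 2025.

[15] E. Vercesi, J. Barta, L. M. Gambardella, S. Gualandi, M. Mastrolilli. On the integrality gap of small asymmetric traveling salesman problems: a polyhedral and computational approach. arXiv preprint, June 2025.
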